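# The Number of Subtour Elimination Steps for the Random Traveling Salesman Problem of Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Traveling Salesman Problem of Second Order (TSP2), every three consecutive vertices of a tour carry a cost. The IP Algorithm of Fischer, Jäger, Lau and Molitor solves it by repeatedly computing a cheapest cycle cover and forbidding a shortest cycle of that cover. We determine the number of iterations for $n\to\infty$ when the costs are independent and uniform on $[0,1]$. Divided by $e^{-\gamma}n/\ln n$ in the asymmetric case, and by $\sqrt{8n/(\pi e^{\gamma}\ln n)}$ in the symmetric case, it converges in distribution to a standard exponential variable. On these instances the algorithm is asymptotically optimal: with high probability it uses only $1+o(1)$ times the least number of subtour elimination constraints that certify the optimal tour. Forbidding all cycles of the current cover leaves the limit law unchanged. Forbidding only a longest cycle raises the order to $n$ and $\sqrt n$, respectively.

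**Keywords:** Traveling Salesman Problem of Second Order, Assignment Problem of Second Order, Subtour Elimination, Probabilistic Analysis.

**MSC 2000:** 90C27, 90C57, 60C05

## 1 Introduction

Fitting a Permuted Markov model of order 2 to transcription factor binding sites means ordering positions under costs that depend on three consecutive positions. This led Fischer, Jäger, Lau and Molitor [8] to the *Traveling Salesman Problem of Second Order* (TSP2) and to its cycle cover relaxation, the *Assignment Problem of Second Order* (AP2). Their IP Algorithm solves AP2 exactly, adds the subtour elimination constraint (SEC) [5] of a shortest cycle, and repeats until a tour appears.

To explain its running times, they counted iterations. At most 9 sufficed for 829 of 840 random instances with up to 25 vertices [8, Section 8.2]. We ask how this number grows, and whether a better choice of constraints could reduce it.

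We answer both questions for independent uniform costs on $[0,1]$. With Euler's constant $\gamma$, put
$$\kappa_n=\frac{e^{-\gamma}n}{\ln n}\ \text{ (asymmetric case)},\qquad \kappa_n=\sqrt{\frac{8n}{\pi e^{\gamma}\ln n}}\ \text{ (symmetric case)}.$$
For every fixed $x>0$, the probability of more than $x\kappa_n$ iterations tends to $e^{-x}$. Even with knowledge of the optimal tour, one can save only a vanishing fraction of the constraints (Theorem 5.5). The number of covers cheaper than the optimal tour is of the larger order $n$, respectively $\sqrt n$, and forbidding only longest cycles takes that many iterations (Theorem 6.1). These results count iterations and do not bound running time, since AP2 is $\mathcal{NP}$-hard [8].

For the ordinary TSP, Bellmore and Malone [3] predicted the effort of subtour elimination by treating successive assignments as independent random permutations. Lenstra and Rinnooy Kan [10] pointed out the gap in this argument. Fast exact algorithms for the random asymmetric TSP were found much later [2, 7]. Iterated integer subtour elimination was studied experimentally by Pferschy and Staněk [12], and for second order costs by Aichholzer et al. [1]. Vercesi and Buchanan [14] investigate the least number of SECs that prove optimality for a given instance. We know of no earlier limit law, in any random model, for this number or for the number of iterations.

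Our tools come from the study of tight Hamilton cycles in random hypergraphs [6, 11]. The closest work is by Chin [4], who obtained lognormal and mixed Poisson limits for the number of such cycles. He used small subgraph conditioning [9, 13] on path counts, followed by subsampling. Section 4 adapts this strategy to weighted cycle covers. The new points are that tours and covers without short cycles share one lognormal factor, which therefore cancels, and that these covers asymptotically determine the number of constraints needed.

Section 2 fixes the model and Section 3 contains the counting estimates. In Section 4 we count the covers below the optimal tour. Sections 5 and 6 analyze the elimination rules, and Section 7 lists open questions.

## 2 Notations and Definitions

**Random instances.** Let $V=\{1,\dots,n\}$. A *triple* is a sequence of three distinct vertices, and the middle one is its *center*. In the asymmetric case, edges, paths and cycles are directed, and we put $\theta=1$. In the symmetric case they are undirected, a triple is identified with its reverse, and $\theta=1/2$. The triples $\tau$ have independent costs $c_\tau$, uniform on $[0,1]$. This is the continuous version of the two Classes 1 of [8]. In both cases
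$$\kappa_n=\frac1{\Gamma(1+\theta)}\Big(\frac{n}{\theta e^\gamma\ln n}\Big)^{\theta}.$$

**Covers.** A *cover* $F$ is a set of disjoint cycles of length at least 3 that contain all vertices. Lengths count vertices. A cover has one triple for each center, and $c(F)$ is the sum of their costs. Almost surely all covers have different costs. An *obstacle* is a cover cheaper than the optimal tour.

Let $\mathcal T$ be the set of the $\theta(n-1)!$ tours, and let $\mathcal R_L$ be the set of covers whose cycles are all longer than $L$. An integer sequence $L=L(n)$ is *admissible* if $L\to\infty$ and $L=O(\ln n)$.

**Subtour elimination.** A set $\emptyset\ne S\subsetneq V$ is *closed* in $F$ if it is a union of vertex sets of cycles of $F$. This holds exactly if $F$ violates the SEC of $S$.

**Pseudo-Code of Subtour Elimination**

1. Set $\mathcal S:=\emptyset$.
2. Compute the cheapest cover $F$ in which no set of $\mathcal S$ is closed.
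3. **IF** $F$ is a tour **THEN** output $F$ and stop.
4. Add one or more closed sets of $F$ to $\mathcal S$ and **GOTO** 2.

An *iteration* is an execution of line 2. A *rule* makes the choice in line 4, and may use all the costs. It is *short* if the added sets always include the vertex set of a shortest cycle of $F$. The IP Algorithm of [8] adds only this set. Adding all cycles, as in [12, Algorithm 1], is also a short rule. Let $\sigma_n$ be the least size of a family $\mathcal S$ for which line 2 returns a tour.

**Cheap covers.** For $\lambda>0$ put $t_\lambda=(\lambda n/\theta)^{1/n}$. When $\lambda$ is fixed we write $t=t_\lambda$, so that $1\le t=1+O(\ln n/n)$ for large $n$. We call $F$ *cheap* if $c(F)\le t$.

A sum of $k$ costs has density at most $s^{k-1}/(k-1)!$. The part of the simplex $\{x\ge0:\sum x_i\le t\}$ outside $[0,1]^n$ has volume at most $n(t-1)^n/n!$. Hence
$$(1-o(1))\,t^n/n!\le \mathbb P(F\text{ is cheap})\le t^n/n!.\tag{1}$$
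For a set $\mathcal A$ of covers, let $X_{\mathcal A}(\lambda)$ count its members of cost at most $t_\lambda$. Put
$$\mu_{\mathcal A}(\lambda)=|\mathcal A|\,t_\lambda^n/n!=\lambda|\mathcal A|/|\mathcal T|,\qquad Z_{\mathcal A}(\lambda)=X_{\mathcal A}(\lambda)/\mu_{\mathcal A}(\lambda).$$
Define $\lambda^*$ by requiring that $t_{\lambda^*}$ is the cost of the optimal tour.

Throughout, $h=\ln^2n$ and $(n)_k=n!/(n-k)!$. We write $\Rightarrow$ for convergence in distribution, $o_P(1)$ for convergence to zero in probability, and *whp* for "with probability tending to 1".

## 3 Counting Cycle Covers

Let $w_k$ be the coefficient of $z^k$ in $(1-z)^{-\theta}$. Then $w_0=1$, the sequence $w_k$ is nonincreasing, $\sqrt k\,w_k$ is nondecreasing, and $w_k\sim k^{\theta-1}/\Gamma(\theta)$. Moreover, $k!\,w_k$ is the sum of $\theta^{\#\text{cycles}}$ over all permutations of $k$ elements.

Suppose that an edge set splits $V$ into cycles and $r$ paths. Single vertices count as paths, and at most $a$ of the paths have an edge. Then the edge set is contained in at most
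$$\theta^{-a}\,r!\,w_r\tag{2}$$
covers. Indeed, we orient the paths if necessary and join them according to a permutation. In the symmetric case, a cover with $k$ new cycles arises $2^k$ times. In particular, there are at most $n!\,w_n$ covers.

**Lemma 3.1.** *For admissible $L$,*
$$\frac{|\mathcal R_L|}{|\mathcal T|}\sim\kappa_n(L):=\frac1{\Gamma(1+\theta)}\Big(\frac n{e^\gamma L}\Big)^\theta .$$

*Proof.* Write $\exp(-\theta\sum_{\ell\le L}z^\ell/\ell)=\sum_j a_jz^j$. The exponential formula gives $|\mathcal R_L|=n!\sum_{j\le n}a_jw_{n-j}$. We have
$$\sum_j|a_j|e^{j/L}\le\exp\Big(e\sum_{\ell\le L}1/\ell\Big)=L^{O(1)}.$$
So the terms with $j>\sqrt n$ sum to less than any fixed power of $1/n$. For $j\le\sqrt n$ we have $w_{n-j}=w_n(1+O(n^{-1/2}))$. Thus $|\mathcal R_L|\sim n!\,w_n\sum_ja_j\sim n!\,w_n(e^\gamma L)^{-\theta}$. □

**Lemma 3.2.** *Let $Q_n(b)$ be the number of ordered pairs of different covers with exactly $b$ common triples. Put $m=n-b$ and $r=\max(2,m/2)$. Then $Q_n(b)=0$ for $m<2$, and otherwise*
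$$Q_n(b)\le 2\,n!\,m!\,w_m^2\sum_{0\le a\le m-r}\frac{(2b)^a}{(a!)^2}\le 2\,n!\,m!\,w_m^2\,e^{3\sqrt b}.$$

*Proof.* For such a pair $(F,F')$, let $B$ be the set of centers of the common triples. Suppose that $2a$ edges of $F$ join $B$ and $V\setminus B$. Then $a\le b$, and $b+a$ edges of $F$ touch $B$. All of them belong to $F'$.

At least two edges of $F$ are missing from $F'$, and the missing edges touch all $m$ vertices outside $B$. They are among the other $m-a$ edges of $F$, so $m-a\ge r$.

The number of choices of $(F,B)$ is at most
$$n!\binom ba\binom ma\frac{w_bw_m}{w_a}.\tag{3}$$
For $\theta=1$, this is the number of pairs of a permutation $\pi$ and a $b$-set $B$ with $|\pi(B)\setminus B|=a$. For $\theta=1/2$, give each vertex two slots. Each cover corresponds to $2^n$ perfect matchings of the slots, so the number of choices is at most
$$2^{-n}\binom nb\binom{2b}{2a}\binom{2m}{2a}(2a)!\,(2b-2a-1)!!\,(2m-2a-1)!!.$$
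This equals (3), because $(2k)!=4^k(k!)^2w_k$.

The edges touching $B$ split $V$ into cycles and $m-a$ paths, at most $a$ of which have an edge. By (2), there are at most $\theta^{-a}(m-a)!\,w_{m-a}$ choices of $F'$. Now use $w_b\le w_a$, $w_{m-a}\le2w_m$ and $\binom ba\le b^a/a!$. The last inequality of the lemma follows from $\sum_a x^a/(a!)^2\le e^{2\sqrt x}$. □

**Lemma 3.3.** *Fix $\lambda>0$ and $0\le\alpha<1$.*

*(a) Let $F,F'$ have exactly $b\le h$ common triples, of total cost $s$. Uniformly in $F$, $F'$ and $b$,*
$$\mathbb E\big[e^{\alpha ns};\ F,F'\text{ cheap}\big]\le(1+o(1))\Big(\frac{t^n}{n!}\Big)^2\Big(\frac n{2-\alpha}\Big)^b.$$
*For given $b$, the sum over all such pairs is $O(n^{2\theta})\,e^{3\sqrt b}(2-\alpha)^{-b}$.*

*(b) The expected number of pairs of different cheap covers with more than $h$ common triples is $O(1/n)$.*

*Proof.* Put $m=n-b$. For $b=0$ the first bound in (a) follows from (1). For any $b\ge1$, the expectation is at most
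$$\int_0^te^{\alpha ns}\frac{s^{b-1}}{(b-1)!}\,\frac{(t-s)^{2m}}{(m!)^2}\,ds.\tag{4}$$

(a) As $(t-s)^{2m}\le t^{2m}e^{-2ms/t}$, the integral is at most $t^{2m}(m!)^{-2}(2m/t-\alpha n)^{-b}$. Here $2m/t=2n(1-O(h/n))$ and $m!\,n^b\sim n!$, which gives the first bound. The second follows from Lemma 3.2 and $w_mt^n=O(n^\theta)$.

(b) For $\alpha=0$ the integral (4) equals $t^{n+m}(2m)!/((m!)^2(n+m)!)$. Also
$$\frac{n!\,(2m)!}{m!\,(n+m)!}=\prod_{i=1}^m\frac{m+i}{n+i}\le\Big(\frac{2m}{n+m}\Big)^m.$$
By Lemma 3.2, the pairs with a given $b$ contribute at most
$$2\,t^{n+m}\Big(\frac{2m}{n+m}\Big)^m\sum_{a\le m-r}\frac{(2b)^a}{(a!)^2}.$$
If $m\ge n/100$, this is $O(n^2)\,e^{3\sqrt b-b/101}$. The sum of these terms over $b>h$ is $o(1/n)$.

If $2\le m<n/100$, use $(2b)^a\le(n/m)^{m-r}(2m)^a$ and $t\le2$. The contribution is at most
$$O(n)\,4^me^{3\sqrt m}(m/n)^r\le O(1/n)\,m^2\,(0.4)^me^{3\sqrt m}.$$
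These terms sum to $O(1/n)$. □

## 4 The Covers below the Optimal Tour

In this section $\mathcal A$ is either $\mathcal T$ or $\mathcal R_L$ with admissible $L$.

### 4.1 The Second Moment

**Lemma 4.1.** *For fixed $\lambda$, we have $\mathbb E Z_{\mathcal A}(\lambda)^2\le e^{1/\theta}+1/\mu_{\mathcal A}(\lambda)+o(1)$.*

*Proof.* Pairs $F=F'$ contribute at most $1/\mu_{\mathcal A}$. Other pairs with more than $h$ common triples contribute $o(1)$, by Lemma 3.3(b) and $\mu_{\mathcal A}\ge\lambda$.

Different covers in $\mathcal A$ can have a common cycle only if $\mathcal A=\mathcal R_L$, and then they have more than $L$ common triples. By Lemmas 3.1 and 3.3(a), the remaining pairs of this kind contribute
$$O(L^{2\theta})\sum_{b>L}e^{3\sqrt b}2^{-b}=o(1).$$

It remains to treat pairs with $b\le h$ common triples and no common cycle. Fix $F$ and choose $F'$ uniformly from $\mathcal A$. The set $B$ of centers of common triples consists of some number $a$ of maximal runs along $F$. The $b+a$ edges touching $B$ are common, so they form $a'\le a$ disjoint paths.

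A fixed cover admits at most $(n/\theta)^{a'}$ embeddings of these paths. As $\mathcal A$ is invariant under relabeling, $F'$ contains the paths with probability at most
$$(n/\theta)^{a'}/(n)_{b+a+a'}\le(1+o(1))\,\theta^{-a}n^{-b-a}.$$
A run is determined by its first vertex and its length. So the sum of $2^{-|B|}$ over all sets $B$ with $a$ runs is at most $n^a/a!$. By Lemma 3.3(a), these pairs contribute at most $(1+o(1))\sum_a\theta^{-a}/a!=e^{1/\theta}+o(1)$. □

### 4.2 A Common Random Factor

Put $\xi_\tau=ne^{-nc_\tau}-(1-e^{-n})$. Then
$$\mathbb E\xi_\tau=0,\qquad \mathbb E\xi_\tau^2\sim n/2,\qquad|\xi_\tau|\le n,\qquad\mathbb E|\xi_\tau|^j\le2n^{j-1}\quad(j\ge1).$$
For a path $P$, let $\xi_P$ be the product of $\xi_\tau$ over its triples. Let $\mathcal P_\ell$ be the set of the $\theta(n)_{\ell+2}$ paths with $\ell$ triples. For a fixed integer $D\ge1$ define
$$Y=\frac1\theta\sum_{\ell=1}^Dn^{-\ell-1}\sum_{P\in\mathcal P_\ell}\xi_P,\qquad v=\frac1\theta\sum_{\ell=1}^D2^{-\ell}.$$

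**Lemma 4.2.** *We have $Y\Rightarrow N(0,v)$. For fixed $\lambda$ and any sequence of covers $F\in\mathcal R_{D+2}$, the law of $Y$ conditioned on $F$ being cheap converges to $N(v,v)$.*

*Proof.* The $\xi_P$ are centered and orthogonal, so $\mathbb EY=0$ and $\operatorname{Var}Y\to v$.

The joint cumulant of $\xi_{P_1},\dots,\xi_{P_j}$ vanishes unless the paths are connected through shared triples. Suppose they are, with $q$ triples counted with multiplicity and $r$ distinct ones. The moment bounds show that the cumulant is $O(n^{q-r})$. The distinct triples can be listed so that each one after the first shares two vertices with an earlier one. Hence there are $O(n^{r+2})$ such tuples of paths. Their coefficients are $O(n^{-q-j})$, so the $j$-th cumulant of $Y$ is $O(n^{2-j})$. This proves the first claim.

Now condition on $c(F)\le t$. Split $Y=Y_{\rm out}+Y_{\rm in}+Y_{\rm mix}$ according to whether none, all, or only some of the triples of $P$ lie in $F$.

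The conditioning does not affect $Y_{\rm out}$. It omits a vanishing fraction of the orthogonal terms of $Y$, so $Y_{\rm out}\Rightarrow N(0,v)$.

By (1), the costs on $F$ are within total variation distance $o(1)$ of the uniform law on the simplex. That is the law of $(tE_i/(E_1+\dots+E_{n+1}))_{i\le n}$, with independent standard exponential variables $E_i$. So we may take the numbers $nc_\tau$, $\tau\in F$, to be the $E_i$ times a common factor $1+o_P(1)$. The cover $F$ contains exactly $n$ paths from each $\mathcal P_\ell$, and $\mathbb Ee^{-E_i}=1/2$. The law of large numbers gives $Y_{\rm in}=v+o_P(1)$.

For $Y_{\rm mix}$, condition on all costs of $F$. Its terms are then centered, and two terms are correlated only if they have the same triples outside $F$. Each term has $O(1)$ such partners, because these triples determine the path up to $O(1)$ choices.

Consider a path with $j\ge1$ triples in $F$ and $r=\ell-j\ge1$ triples outside. Its term has second moment $O(n^{-2\ell-2}n^{2j}n^r)=O(n^{-r-2})$. At least $j+1$ of its $\ell+1$ edges lie in $F$, so there are $O(n^{r+1})$ such paths. Hence $\mathbb EY_{\rm mix}^2=O(1/n)$. □

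Define $W_n=Z_{\mathcal R_{\lceil\ln n\rceil}}(1)$. Let $W=e^{G-1/(2\theta)}$, where $G$ has law $N(0,1/\theta)$.

**Lemma 4.3.** *We have $W_n\Rightarrow W$. For fixed $\lambda$ and admissible $L$,*
$$\mathbb E(Z_{\mathcal R_L}(\lambda)-W_n)^2\to0,\qquad\limsup_n\mathbb E(Z_{\mathcal T}(\lambda)-W_n)^2\le1/\lambda.$$

*Proof.* For a constant $K$ put $g(y)=\min(K,e^{y-v/2})$, and let $G_v$ have law $N(0,v)$. By (1) and Lemma 4.2,
$$\mathbb E[Z_{\mathcal A}(\lambda)g(Y)]\to\mathbb Eg(G_v+v)=\mathbb E[g(G_v)e^{G_v-v/2}]\ge\mathbb Eg(G_v)^2.$$
Together with Lemma 4.1 this gives
$$\limsup_n\mathbb E(Z_{\mathcal A}(\lambda)-g(Y))^2\le\limsup_n\frac1{\mu_{\mathcal A}(\lambda)}+e^{1/\theta}-\mathbb Eg(G_v)^2.$$
As $D,K\to\infty$, we have $g(G_v)\Rightarrow W$ and $\mathbb Eg(G_v)^2\to e^{1/\theta}$. Moreover $\mu_{\mathcal R_L}(\lambda)\to\infty$ and $\mu_{\mathcal T}(\lambda)=\lambda$. Thus $g(Y)$ approximates $W_n$ arbitrarily well in $L^2$, so $W_n\Rightarrow W$. The triangle inequality gives the other two claims. □

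### 4.3 The First Tour

**Lemma 4.4.** *We have $(\lambda^*,W_n)\Rightarrow(\mathcal E/W,W)$, where $\mathcal E$ is standard exponential and independent of $W$.*

*Proof.* It suffices to show, for fixed $\lambda>0$ and bounded Lipschitz $f$, that
$$\mathbb E[f(W_n);\ X_{\mathcal T}(\lambda)=0]\to\mathbb E[f(W)e^{-\lambda W}].\tag{5}$$
Fix $\Lambda>\lambda$ and put $p=t_\lambda/t_\Lambda=(\lambda/\Lambda)^{1/n}$. Mark each triple independently with probability $1-p=O(1/n)$. An unmarked triple gets the new cost $c'_\tau=pc_\tau$. A marked triple gets a fresh cost, uniform on $[p,1]$. Then $c'$ has the same law as $c$. We use primes for quantities defined by $c'$.

The expected number of covers with $c'(F)\le t_\lambda$ and a marked triple is at most $n(t_\lambda-p)^n=o(1)$. So whp the covers with $c'(F)\le t_\lambda$ are exactly those with $c(F)\le t_\Lambda$ and no marked triple. We say that these covers *survive*.

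Condition on $c$. By Lemma 3.3(b) and Markov's inequality, whp the covers with $c(F)\le t_\Lambda$ pairwise share at most $h$ triples and include at most $\ln n$ tours. Assume this. Each of these covers survives with probability $\lambda/\Lambda$, and two survival indicators have covariance $O(h/n)$. For $\mathcal R=\mathcal R_{\lceil\ln n\rceil}$, Chebyshev's inequality gives $Z'_{\mathcal R}(\lambda)=Z_{\mathcal R}(\Lambda)+o_P(1)$. Hence $W_n'=W_n+o_P(1)$ by Lemma 4.3.

At most $\ln^4n$ triples lie in two or more of the tours, and whp none of them is marked. The marks on the other triples act independently on the different tours. So no tour survives with probability
$$(1-\lambda/\Lambda)^{X_{\mathcal T}(\Lambda)}+o(1)=e^{-\tilde\lambda Z_{\mathcal T}(\Lambda)}+o(1),\qquad\tilde\lambda=-\Lambda\ln(1-\lambda/\Lambda).$$
Evaluated for $c'$, the left side of (5) is therefore $\mathbb E[f(W_n)e^{-\tilde\lambda Z_{\mathcal T}(\Lambda)}]+o(1)$. By Lemma 4.3, this differs from $\mathbb E[f(W)e^{-\tilde\lambda W}]$ by at most $\tilde\lambda\|f\|_\infty\Lambda^{-1/2}+o(1)$. Letting $\Lambda\to\infty$ proves (5). □

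**Theorem 4.5.** *The variable $\mathcal E_n=\lambda^*W_n$ converges in distribution to a standard exponential variable. For every admissible $L$, the number of obstacles in $\mathcal R_L$ is $(\mathcal E_n+o_P(1))\,\kappa_n(L)$.*

*Proof.* The first claim follows from Lemma 4.4. The function $\lambda\mapsto X_{\mathcal R_L}(\lambda)/\mu_{\mathcal R_L}(1)$ is nondecreasing. By Lemma 4.3 it equals $\lambda W_n+o_P(1)$ for each fixed $\lambda$. As $W_n$ is tight, a finite grid makes this uniform on bounded intervals. As $\lambda^*$ is tight, we may substitute $\lambda=\lambda^*$. The number of obstacles in $\mathcal R_L$ is $X_{\mathcal R_L}(\lambda^*)-1$, and Lemma 3.1 completes the proof. □

## 5 The IP Algorithm is Asymptotically Optimal

**Idea:** Cycles shorter than about $\theta\ln n$ recur in many obstacles, so few constraints remove all of them. Longer cycles almost never recur. Hence essentially one constraint is needed for each obstacle without a short cycle.

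Call an obstacle *isolated* if none of its closed sets is closed in another obstacle, and let $I$ be the number of isolated obstacles. Let $U_L$ be the number of obstacles in $\mathcal R_L$ plus the number of different cycles of length at most $L$ that occur in obstacles.

**Lemma 5.1.** *We have $I\le\sigma_n\le U_L$. The number $N$ of iterations satisfies $N-1\ge I$ for every rule, and $N-1\le U_L$ for every short rule.*

*Proof.* Line 2 returns a tour exactly if every obstacle has a closed set in $\mathcal S$. Otherwise it returns an obstacle. A set that excludes an isolated obstacle excludes no other obstacle, and a rule can add it only when that obstacle is the current cover. This gives both lower bounds.

Under a short rule, each iteration but the last finds either a new obstacle in $\mathcal R_L$, or a shortest cycle of length at most $L$ that never appears again. Thus $N-1\le U_L$. The IP Algorithm adds one set at a time, so also $\sigma_n\le U_L$. □

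For the next three lemmas fix $\lambda>0$ and $0<\varepsilon<1$, and put
$$L^-=\lfloor(1-\varepsilon)\theta\ln n\rfloor,\qquad L^+=\lceil(1+2\varepsilon)\theta\ln n\rceil.$$
The letter $\delta$ denotes a positive constant depending on $\varepsilon$.

Let $\nu=(n-h)/t$, and let $C$ be a cycle of length $\ell\le h$. By (2), the expected number of cheap covers containing $C$, given $c(C)=s\le t$, is at most
$$w_{n-\ell}(t-s)^{n-\ell}\le O(n^\theta)\,e^{-\nu s}.\tag{6}$$
There are at most $n^\ell$ cycles of length $\ell$, and $(n/\nu)^\ell=1+o(1)$. So for each fixed $\beta>0$,
$$\sum_{|C|=\ell}\mathbb Ee^{-\beta\nu c(C)}\le(1+o(1))\,\beta^{-\ell}.\tag{7}$$

**Lemma 5.2.** *The expected number of different cycles of length at most $L^-$ that occur in cheap covers is $O(n^{\theta-\delta})$.*

*Proof.* Put $\beta=1-\varepsilon$. Since $\min(1,x)\le x^\beta$, (6) and (7) bound the expectation by
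$$O(n^{\beta\theta})\sum_{\ell\le L^-}\beta^{-\ell}=O\big(n^{\theta(\beta-\beta\ln\beta)}\big).$$
For $0<\beta<1$ we have $\beta-\beta\ln\beta<1$. □

**Lemma 5.3.** *Consider pairs of cheap covers that have at most $h$ common triples and a common closed set $S$, and that differ both on $S$ and on $V\setminus S$. Their expected number is $O(1)$.*

*Proof.* Suppose the covers have $b_1$ common triples on $S$ and $b_2$ on $V\setminus S$. Put $b=b_1+b_2$, $m=n-b$, $m_1=|S|-b_1$ and $m_2=m-m_1$. Apply Lemma 3.2 to both parts. It shows that $m_1,m_2\ge2$, and that there are at most $4\,n!\,m_1!\,m_2!\,e^{3\sqrt{b_1}+3\sqrt{b_2}}$ pairs with these parameters. By Lemma 3.3(a), they contribute
$$O(n^2)\,2^{-b_1-b_2}\,e^{3\sqrt{b_1}+3\sqrt{b_2}}\binom m{m_1}^{-1}.$$
Since $\sum_{m_1=2}^{m-2}\binom m{m_1}^{-1}=O(n^{-2})$, the total is $O(1)$. □

**Lemma 5.4.** *The expected number of cheap covers in $\mathcal R_{L^+}$ that share a closed set with another cheap cover is $O(n^{\theta-\delta})$, provided that only partners with at most $h$ common triples are counted.*

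*Proof.* By Lemma 5.3 we need only consider pairs with a common cycle $C$. Its length lies in $(L^+,h]$. Put $s_0=(1+\varepsilon)\theta(\ln n)/n$.

If $c(C)>s_0$, the common triples cost more than $s_0$ in total. Choose $\alpha$ with $1/(1+\varepsilon)<\alpha<1$. By Lemma 3.3(a), the expected number of such pairs is at most
$$e^{-\alpha ns_0}\,O(n^{2\theta})\sum_be^{3\sqrt b}(2-\alpha)^{-b}=O\big(n^{\theta(2-\alpha(1+\varepsilon))}\big).$$

If $c(C)\le s_0$, we disregard the partner and count all cheap covers containing such a cycle. For $\beta>0$, the indicator of $c(C)\le s_0$ is at most $e^{\beta\nu(s_0-c(C))}$. By (6) and (7), the expected number of these covers is at most
$$O(n^\theta)\,e^{\beta ns_0}\sum_{\ell>L^+}(1+\beta)^{-\ell}=O\big(n^{\theta(1+(1+\varepsilon)\beta-(1+2\varepsilon)\ln(1+\beta))}\big).$$
For small $\beta$, both exponents are less than $\theta$. □

**Theorem 5.5.** *Consider asymmetric or symmetric TSP2 with independent costs uniform on $[0,1]$. Let $N_n$ be the number of iterations of the IP Algorithm, or of any other short rule. As $n\to\infty$:*

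*(a) $\mathbb P(N_n>x\kappa_n)\to e^{-x}$ for every fixed $x>0$.*

*(b) $N_n/\sigma_n\to1$ in probability.*

*(c) Whp every rule needs at least $(1-o(1))\sigma_n$ iterations.*

*Proof.* Fix $\varepsilon$. If $\lambda^*\le\lambda$, all obstacles are cheap. By Lemma 4.4, this holds with probability arbitrarily close to 1 for a large fixed $\lambda$. Also $n^{\theta-\delta}=o(\kappa_n)$.

Theorem 4.5 and Lemma 5.2 therefore give
$$U_{L^-}/\kappa_n\le(1-\varepsilon)^{-\theta}\mathcal E_n+o_P(1).$$
By Lemmas 3.3(b) and 5.4, all but $o_P(1)\kappa_n$ obstacles in $\mathcal R_{L^+}$ are isolated. So Theorem 4.5 also gives
$$I/\kappa_n\ge(1+2\varepsilon)^{-\theta}\mathcal E_n-o_P(1).$$
As $\varepsilon$ is arbitrary, Lemma 5.1 shows that each of $I$, $\sigma_n$ and $N_n$ equals $(\mathcal E_n+o_P(1))\kappa_n$. The limit law of $\mathcal E_n$ is standard exponential and has no atom at 0. This proves (a) and (b), and (c) follows since every rule needs more than $I$ iterations. □

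## 6 Forbidding a Longest Cycle

Let $M_n$ be the number of obstacles. Let $\tilde N_n$ be the number of iterations of a rule that adds only the vertex set of a longest cycle.

**Theorem 6.1.** *For the instances of Theorem 5.5 and every sequence $\omega=\omega(n)\to\infty$, whp*
$$n^\theta/\omega\le\tilde N_n-1\le M_n\le\omega n^\theta.$$

*Proof.* As before, we may fix a large $\lambda$ and assume that all obstacles are cheap and pairwise share at most $h$ triples. Each iteration but the last returns a new obstacle. The expected number of cheap covers is at most $w_nt^n=O(n^\theta)$. This gives the upper bounds.

For the lower bound let $L=\lfloor\min(\sqrt\omega,\ln n)\rfloor$. By Theorem 4.5 it suffices to show that only $o_P(1)(n/L)^\theta$ obstacles $F\in\mathcal R_L$ are never returned. For such an $F$, some other obstacle $F'$ has a longest cycle whose vertex set $S$ is closed in $F$. We distinguish three cases.

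- *The covers differ on both $S$ and $V\setminus S$.* By Lemma 5.3, the expected number of such pairs is $O(1)$.

- *They agree on $S$.* Then $|S|\le h$, so $F'$ has at least $n/h$ cycles. The sum of $2^{\#\text{cycles}}$ over all covers is at most $(n+1)!$. So at most $2^{-n/h}(n+1)!$ covers have that many cycles, and by (1) whp none of them is cheap.

- *They agree on $V\setminus S$.* Then $k=n-|S|$ lies in $(L,h]$, and there are at most $\binom nk k!\,(n-k-1)!=O((n-1)!)$ choices of $F'$. Suppose that the covers share $j\le h$ triples on $S$, and put $m=n-k-j$. The centers of these triples form $a$ runs on the long cycle of $F'$, in at most $(n^a/a!)\binom ja$ ways. By (2), the number of choices of $F$ is at most
$$\sum_a\frac{n^a}{a!}\binom ja\theta^{-a}(m-a)!\,w_{m-a}=O\big(m!\,w_n\,e^{3\sqrt j}\big).$$
By Lemma 3.3(a), the expected number of such cheap pairs is
$$O(n^\theta)\sum_{k>L}\sum_{j\ge0}2^{-k-j}e^{3\sqrt j}=O(n^\theta2^{-L}).$$

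Both $O(1)$ and $O(n^\theta2^{-L})$ are $o((n/L)^\theta)$, as required. □

## 7 Summary and Future Research

For independent uniform costs, the number of iterations of the IP Algorithm has an exponential limit law on the scale $\kappa_n$. Its choice of a shortest cycle is asymptotically best possible, and saves a factor of order $(\ln n)^\theta$ over the choice of a longest cycle.

For $n=25$, the scale $\kappa_n$ is about 4.4 in the asymmetric case and 3.3 in the symmetric case. This fits the small counts in [8]. It is only a rough comparison, since we prove no rate of convergence and those experiments also contain the inhomogeneous Classes 2.

It remains open whether the same law holds for the Classes 2, and whether the expected number of iterations is asymptotic to $\kappa_n$. One may also ask how much the additional cuts of [8, Section 6.3] save when they are used in place of ordinary SECs.
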